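# The Smallest Network with a Given Efficient Set in the Bicriteria Minimum-cost Circulation Problem

Claude

*Autonomous unpublished manuscript*

## Foreword

How many edges must a bicriteria minimum-cost circulation problem have in order to possess a prescribed efficient set? For efficient sets with at most $N$ segments and integer vertices in $[0,M]^2$, where $N\ge2$ and $M^2\ge 64N^3$, the worst case is shown to be $\Theta(N\log(M^2/N^3)/\log M)$. For convex trade-off curves in the unit square, reproduced within $\varepsilon$, it is $\Theta(\varepsilon^{-1/2}/\log(1/\varepsilon))$. For a family of efficient sets circumscribed about a parabola and indexed by Boolean functions, the number of edges lies, up to polynomials, between the circuit size and the formula size of the function.

## 1. Introduction

A decision maker who uses a reference point method explores a model by proposing aspiration levels and inspecting the outcomes that are returned. Katoh [11] studied one round of this dialogue for circulations with two criteria. Let $G=(V,E)$ be a directed graph. Let $X$ be the set of vectors $x$ that conserve flow at every vertex and satisfy $a(e)\le x(e)\le b(e)$ on every edge. With $f_i(x)=\sum_e c_i(e)x(e)$ and $\alpha_1,\alpha_2>0$, the problem is

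$$\text{BMCP}:\quad \min_{x\in X}\ \max\{\alpha_1f_1(x)+\beta_1,\ \alpha_2f_2(x)+\beta_2\}. \tag{1}$$

He solved it in strongly polynomial time by searching among the *joint points*, or breakpoints, of the concave function

$$P(\lambda):\quad v(\lambda)=\min_{x\in X}\ \{f_1(x)+\lambda f_2(x)\},\qquad \lambda\ge 0. \tag{2}$$

The *efficient set* $Y_0$ consists of the nondominated points of $Y=\{(f_1(x),f_2(x))\mid x\in X\}$. It determines the optimal value of (1) for all $\alpha$ and $\beta$. Two networks with the same efficient set thus offer the same trade-offs, however different their sizes. We study the inverse question, which to our knowledge is new: *how small can a network with a prescribed efficient set be?*

Call a bounded, strictly decreasing, convex polygonal line a *chain*. For a chain $\Gamma$, let $m(\Gamma)$ be the least number of edges of an instance with $Y_0=\Gamma$. The data may be real and the bounds infinite. Loops and parallel edges are allowed, since subdividing them costs only a constant factor.

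A chain with $N$ segments trivially has $m(\Gamma)\le N+1$. Sandwich approximation [5] therefore reproduces any convex trade-off curve within $\varepsilon$ by $O(\varepsilon^{-1/2})$ edges. Some highly symmetric chains need only $O(\log N)$ edges, as the networks of Zadeh [17] show (see also Carstensen [2] and Ruhe [14]), but those constructions do not allow the chain to be prescribed.

For general linear programs, the corresponding quantity is the extension complexity of a polygon. It is logarithmic for regular polygons [1, 4] and sublinear for all polygons [16]. Fiorini, Rothvoß and Tiwary [4] proved a lower bound $\Omega(\sqrt{N/\log N})$ for some integer polygons with polynomially bounded coordinates. This is also the best earlier lower bound that we know for networks representing such polygons.

We determine the worst case up to a constant factor. For $N\ge2$ and $M^2\ge64N^3$, the maximum of $m(\Gamma)$ over chains with at most $N$ segments and integer vertices in $[0,M]^2$ is

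$$\Theta\!\left(N\,\frac{\log (M^2/N^3)}{\log M}\right). \tag{3}$$

With no restriction on $N$, the maximum is $\Theta(M^{2/3}/\log M)$, although such a chain can have $\Theta(M^{2/3})$ segments [10]. The upper bounds use integer data, and the lower bounds hold for arbitrary real data. We deduce that the worst case for approximating convex curves in the unit square is $\Theta(\varepsilon^{-1/2}/\log(1/\varepsilon))$ edges.

The lower bounds come from counting, and our second result shows an obstacle to making them explicit. Take the tangents to a parabola with consecutive integer slopes. Keep all those of odd slope, and let a Boolean function $g$ of $\ell$ variables select among those of even slope. The resulting chain has more than $2^\ell$ segments. We prove that it needs only $O(\ell^5L^2)$ edges if $g$ has a formula with $L$ leaves. Conversely, a small network for it yields a small circuit for $g$.

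Several ideas are borrowed. Counting descriptions and sharing a dictionary of short patterns go back to Shannon [15] and Lupanov [13]. Rounding a real formulation before counting is the strategy of [4]; a spanning forest lets us use a linear rather than a quadratic number of parameters. The folding in Section 5 is that of [17, 1], and simulating gates by weighted edges follows Goldschlager, Shaw and Staples [7]. Disser and Skutella [3] combined Zadeh-type counters with the partition problem to obtain NP-hardness results for parametric flows. Hrubeš [9] related nonnegative rank to Boolean complexity for matrices built from Hamming distances.

Section 2 collects basic facts and proves the rounding lemma. Sections 3 and 4 develop the construction and establish (3). Section 5 treats chains given by formulas. Section 6 turns to approximation and to consequences for the interactive process. Logarithms are binary.

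## 2. Basic Concepts and Properties

Write $\Gamma^\uparrow=\Gamma+R_+^2$. If $Y_0$ is nonempty, then $Y^\uparrow=Y_0^\uparrow$, because $Y$ is a polyhedron. This region and the restriction of $v$ to $\lambda>0$ determine each other (see [6] for background on parametric programming).

Traverse a chain $\Gamma$ from its end $y^0$ with the least first coordinate. A segment along which $y_1$ increases by $p$ and $y_2$ decreases by $q$ is denoted by $(p,q)$. An instance has efficient set $\Gamma$ exactly when, for $\lambda>0$, its value function equals

$$v_\Gamma(\lambda)=y_1^0+\lambda y_2^0+\sum_{(p,q)}\min\{0,\ p-q\lambda\}. \tag{4}$$

Value functions add under disjoint union of networks. A loop with bounds $0,1$ and costs $(p,-q)$ supplies one summand of (4), and a loop with fixed flow supplies any affine function. Hence $m(\Gamma)\le N+1$, and we may represent the parts of any partition of the segments separately.

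**Lemma 1.** If two different chains have integer vertices in $[0,M]^2$, their value functions differ by at least $1/M$ somewhere in $[0,M+1]$.

**Proof.** All joint points lie in $[1/M,M]$. The functions therefore differ at $0$, at $M+1$, or at a joint point of one of them. Each of these numbers has a denominator $q\le M$, and both values there are multiples of $1/q$. □

The next lemma says that an edge carries only logarithmically many useful bits, however large or precise its data are.

**Lemma 2.** Fix $m\ge1$, $U\ge2$ and $0\le\lambda_0<\lambda_1\le U$. Consider an instance with at most $m$ edges such that, for each $\lambda\in[\lambda_0,\lambda_1]$, $P(\lambda)$ has an optimal solution with $|f_1|,|f_2|\le U$. Then $v$ is within $1/U$ on this interval of the value of a parametric linear program that is specified by $O(m\log(mU))$ bits. This program has at most $m$ variables and $2m$ constraints, and its coefficients have $O(\log(mU))$ bits in terms of the parameter $(\lambda-\lambda_0)/(\lambda_1-\lambda_0)$.

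**Proof.** For each linear piece of $v$ on the interval, choose a solution as in the hypothesis at an interior point of the piece. It is optimal on the whole closed piece. Let $Z$ be the set of these solutions, and let $\Delta_e$ be the length of the range of $x(e)$ over $Z$.

For $i=0,1$, let $x^i\in Z$ be optimal at $\lambda_i$, and let $\gamma^i$ be the reduced costs for optimal potentials. Then $\gamma^i\cdot x=f_1(x)+\lambda_if_2(x)$ for every circulation $x$. For $x\in Z$, the products $\gamma^i_e(x(e)-x^i(e))$ are nonnegative by complementary slackness, and their sum is at most $4U^2$. Consequently

$$|\gamma_e^i|\,\Delta_e\le4U^2. \tag{5}$$

Shrink the bounds of every edge to its range over $Z$. This preserves $v$ on the interval. For each edge take two members of $Z$ that attain the ends of its range, and let $\bar x$ be the average of all the members taken.

We use the circulation $x-\bar x$ as the variable and delete the edges with $\Delta_e=0$. Let $\rho_e$ be the power of two with $\rho_e/2<\Delta_e\le\rho_e$, and put $z_e=(x(e)-\bar x(e))/\rho_e$. The bounds become $-l_e\le z_e\le u_e$ with $l_e,u_e\in[1/(4m),1]$.

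Choose a spanning forest $T$ of maximum $\rho$-weight. Flow conservation is equivalent to

$$z_t=\sum_{e\notin T}\theta_{te}z_e\qquad(t\in T),$$

where $\theta_{te}=\pm\rho_e/\rho_t$ if $t$ is on the fundamental cycle of $e$, and $\theta_{te}=0$ otherwise. Maximality gives $|\theta_{te}|\le1$. Eliminate the variables $z_t$. By (5), all objective coefficients at $\lambda_0$ and $\lambda_1$, including the constant terms, are $O(mU^2)$.

Let $\delta$ be a small power of two. Round the objective coefficients and all $l_e,u_e$ down to multiples of $\delta$, and replace $\theta_{te}$ by zero when $|\theta_{te}|<\delta$. Both feasible sets lie in the cube $\|z\|_\infty\le1$, on which each slack changes by at most $2m\delta$. All right-hand sides are at least $1/(8m)$. Hence multiplying a feasible point of either program by $1-16m^2\delta$ gives a feasible point of the other. The optimal values differ by $O(m^4U^2\delta)$, which is at most $1/U$ for a suitable $\delta=\Theta(m^{-4}U^{-3})$.

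The graph, the forest and the order of the $\rho_e$ take $O(m\log m)$ bits. To recover the surviving $\theta_{te}$, it suffices to record the logarithms of the ratios of consecutive $\rho_e$, capped at $1+\log(1/\delta)$. There remain $O(m)$ numbers of $O(\log(mU))$ bits each. □

## 3. The Outline of the Construction

Let $\Gamma$ have integer vertices. The values $p$ for which $(p,q)$ is a segment form *row* $q$. A *symmetric set* with integer *center* $c$ and *pattern* $\tau$ is a set $\{c\pm d\mid d\in\tau\}$, where $\tau$ is a finite set of positive integers.

We shall cover most of the segments by symmetric sets that use few different patterns. A pattern has to be built only once, and each use of it costs four edges.

**Lemma 3.** Suppose that row $q$ contains $r$ disjoint symmetric sets with a common pattern $\tau$ of size $k$, and that their centers are at least $2\max\tau$ apart. A network with $4r+k$ edges and integer data then supplies their $2kr$ summands in (4), up to an affine function with integer coefficients.

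**Proof.** Take a root $o$, a hub $h$, and one vertex for each center $c$. The edges are as follows.

| edges | bounds | costs $(c_1,c_2)$ |
|---|---|---|
| $(o,c)$ for each center | $k,k$ | $(0,0)$ |
| two edges $(c,o)$ for each center | $0,k$ | $(c,-q)$ and $(-c,q)$ |
| $(c,h)$ for each center | $0,k$ | $(0,0)$ |
| $(h,o)$ for each $d\in\tau$ | $0,1$ | $(-d,0)$ |

In $P(\lambda)$, a unit that returns directly from $c$ costs $-|c-q\lambda|$ at best. A unit that returns through the hub edge $d$ costs $-d$. Let $\rho=\min_c|c-q\lambda|$. The hub edge $d$ can save at most $(d-\rho)_+$. All these savings are attained together, since a center attaining $\rho$ has $k$ units available.

At most one center has $|c-q\lambda|<\max\tau$. Therefore

$$v(\lambda)=-k\sum_c|c-q\lambda|-\sum_{d\in\tau}(d-\rho)_+=-\sum_c\sum_{d\in\tau}\max\{|c-q\lambda|,d\}.$$

Now apply the identity $\min\{0,z-d\}+\min\{0,z+d\}=z-\max\{|z|,d\}$ with $z=c-q\lambda$. □

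A row need not have any symmetry of its own, but every dense part of it contains a symmetric set.

**Lemma 4.** Let $k$ and $1/\delta$ be positive integers, and let $D=16k/\delta^2$. Any $\delta D$ points among $D$ consecutive integers contain a symmetric set whose pattern has $k$ elements, all at most $D/2$.

**Proof.** At least $\delta D/2$ of the points have the same parity. They form at least $\delta^2D^2/16=kD$ unordered pairs. The midpoints of these pairs are among the $D$ integers, so some $k$ pairs share a midpoint. □

Removing symmetric sets makes the rows sparser, which increases the number of possible patterns of a given size. We therefore work in phases and let the patterns shrink. Their size falls like $1/t$ in phase $t$, while the number of remaining segments falls geometrically.

## 4. Description and Analysis of the Construction

Let $\Gamma$ have integer vertices and at most $N$ segments, where $N\ge2$. Assume $\sum p\le M_1$ and $\sum q\le M_2$, and put

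$$R=\lceil 2+M_1M_2/N^3\rceil .$$

We aim at $O(N\log R/\log N)$ edges. Loops achieve this if $N$ is bounded or $R>N^{1/64}$. So assume that $N$ is large and $R\le N^{1/64}$. After exchanging the criteria if necessary and enlarging $M_1$, we may also assume $M_1\ge M_2$ and $M_1M_2=RN^3$.

**Procedure COMPRESS**

*Input:* The chain $\Gamma$.

*Output:* An instance with integer data and efficient set $\Gamma$.

**Step 0:** [Initialization]. Let $T=\lceil\log\log N\rceil$. For $t=1,\dots,T$, set

$$\delta_t=\frac1{8^tR},\qquad k_t=\left\lfloor\frac{\log N}{32\log(1/\delta_t)}\right\rfloor,\qquad D_t=\frac{16k_t}{\delta_t^2}.$$

**Step 1:** [Extraction]. For $t=1,\dots,T$ and every row $q\le2^TM_2/N$, do the following.

(i) Divide the positive integers into consecutive windows of length $D_t$.

(ii) While some window holds at least $\delta_tD_t$ remaining points of the row, remove from it a symmetric set with a pattern $\tau$ of size $k_t$, using Lemma 4. Label this set $(t,q,\tau,c\bmod D_t)$, where $c$ is its center.

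**Step 2:** [Sharing]. For each label, build the network of Lemma 3 for the sets with that label.

**Step 3:** [Completion]. Add a loop for every remaining segment, and one loop that corrects the affine part of (4). □

Two sets with the same label have different centers, since they are disjoint. Their centers are congruent modulo $D_t$, so they are at least $D_t\ge2\max\tau$ apart. Thus Lemma 3 applies, and the output is correct by (4).

We now count the edges. For large $N$ we have $k_t\ge1$ and $D_t\le N^{1/16}\le M_1/N$.

First consider the hub edges. At most $2^TM_2/N\le2\sqrt{RN}\log N\le N^{9/16}$ rows are processed. The number of patterns in phase $t$ is at most

$$\binom{D_t}{k_t}\le\left(\frac{16e}{\delta_t^2}\right)^{k_t}\le\delta_t^{-4k_t}\le N^{1/8}.$$

Hence there are at most $TN^{3/4}$ labels, with at most $\log N$ hub edges each. The total is $o(N/\log N)$.

Next consider the segments left after phase $t$. At most $2N/2^t$ segments have $p>2^tM_1/N$ or $q>2^tM_2/N$. The others lie in at most $2^tM_2/N$ rows, and within each row in at most $2\cdot2^tM_1/(ND_t)$ windows. Each of these windows retains fewer than $\delta_tD_t$ points. The number of segments left is therefore at most

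$$\frac{2N}{2^t}+2\cdot4^t\delta_t\frac{M_1M_2}{N^2}=\frac{4N}{2^t}. \tag{6}$$

In particular, Step 3 adds $O(N/\log N)$ loops. The bound $4N/2^t$ also holds for $t=0$, so the number of extracted sets is at most

$$\sum_{t=1}^T\frac{8N}{2^t\cdot2k_t}=O\!\left(\frac N{\log N}\sum_{t\ge1}\frac{3t+\log R}{2^t}\right)=O\!\left(\frac{N\log R}{\log N}\right).$$

Each set costs four edges. We have proved the following.

**Lemma 5.** Let $N\ge2$. A chain with at most $N$ segments and integer vertices in an $M_1\times M_2$ box is the efficient set of an instance with integer data and $O(N\log(2+M_1M_2/N^3)/\log N)$ edges.

**Theorem 1.** Let $N\ge2$ and $M$ be positive integers with $M^2\ge64N^3$. The maximum of $m(\Gamma)$ over chains with at most $N$ segments and integer vertices in $[0,M]^2$ is $\Theta(N\log(M^2/N^3)/\log M)$. Over all chains with integer vertices in $[0,M]^2$, it is $\Theta(M^{2/3}/\log M)$.

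**Proof.** If $M^2/N^3\ge N$, the expression (3) is $\Theta(N)$, and loops give the upper bound. Otherwise $\log M=\Theta(\log N)$, and Lemma 5 gives it.

For the lower bound, note that more than half of the pairs in $\{1,\dots,\lfloor M/N\rfloor\}^2$ are coprime, since the reciprocal squares of the primes sum to less than $1/2$. Thus there are at least $M^2/(8N^2)$ coprime pairs. Any $N$ of them, sorted by slope, form a chain in $[0,M]^2$ that starts at $(0,M)$. This gives at least

$$\left(\frac{M^2}{8N^3}\right)^N\ge\left(\frac{M^2}{N^3}\right)^{N/2}$$

different chains. Let $m\le N+1$ be the largest $m(\Gamma)$ among them. Apply Lemma 2 on $[0,M+1]$ with $U=3M$. By Lemma 1, no two of the chains receive the same description. Hence $m\log M=\Omega(N\log(M^2/N^3))$.

For the last assertion, take $N=\lfloor M^{2/3}/4\rfloor$ in the lower bound. The upper bound follows from Lemma 5 and Jarník's theorem [10] that a chain with integer vertices in $[0,M]^2$ has $O(M^{2/3})$ segments. □

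## 5. Size Reduction for Chains Given by Formulas

Let $g$ be a Boolean function of the $\ell$ binary digits of $i\in\{0,\dots,2^\ell-1\}$. Let $S_g$ consist of the odd integers $1,3,\dots,2^{\ell+1}+1$ and the even integers $2i+2$ with $g(i)=1$. For $\omega>0$, define

$$F_{g,\omega}(\lambda)=\omega\sum_{a\text{ odd}}|\lambda-a|+\sum_{a\in S_g,\ a\text{ even}}|\lambda-a|+\sum_{a\notin S_g}\max\{|\lambda-a|,1\}, \tag{7}$$

where $a$ ranges over $1,\dots,2^{\ell+1}+1$. Since $\max\{|z|,1\}=\frac12|z-1|+\frac12|z+1|$, the breakpoints of (7) are exactly $S_g$.

Let $\Gamma_g$ be the chain with value function $-F_{g,1}$. Its vertices are integer. On $S_g$ the function $F_{g,1}$ agrees with a quadratic that does not depend on $g$, so $\Gamma_g$ is the circumscribed chain described in Section 1.

The value functions of different $\Gamma_g$ differ by $1$ at some integer. By Lemma 2, almost every $g$ therefore has $m(\Gamma_g)=\Omega(2^\ell/\ell)$. We show that a small formula for $g$ reduces this size exponentially.

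It is convenient to work with potentials. A *term* is a function

$$\sup\{\xi\cdot(\pm x\pm x'+\alpha\lambda+\beta)\mid a\le\xi\le b\},$$

where each of $x,x'$ is a variable or zero, and the bounds may be infinite. Terms include linear functions, nonnegative multiples of absolute values and positive parts, and inequality constraints. A *program* minimizes a sum of terms over its variables.

**Lemma 6.** If a program with $s$ terms has a finite value $F(\lambda)$ for every $\lambda$, then some instance with $2s$ edges has $v=-F$.

**Proof.** We use the doubling of [8]. Give each variable $x$ two vertices, named $+x$ and $-x$, and give zero a single vertex. Let $\pi$ denote vertex potentials. Replace a term $h(y+y'+\alpha\lambda+\beta)$, in which $y,y'$ are signed variables or zero, by

$$\tfrac12h(\pi(y)-\pi(-y')+\alpha\lambda+\beta)+\tfrac12h(\pi(y')-\pi(-y)+\alpha\lambda+\beta).$$

Setting $\pi(\pm x)=\pm x$ and $\pi(0)=0$ preserves the objective. Conversely, setting $x=(\pi(x)-\pi(-x))/2$ does not increase it, by convexity. The new problem is the linear programming dual of maximizing $-f_1-\lambda f_2$ over circulations, where each half term is an edge with bounds $a/2,b/2$ and costs $(-\beta,-\alpha)$. □

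A *comb* of order $k\ge1$ is a set $\{c+hj\mid j\in Z,\ |j|<2^{k-1}\}$ with $h>0$. It divides the line into $2^k$ *cells*, numbered from the left starting with $0$. For an affine function $\mu$ of $\lambda$, the *folding* of $\mu$ along this comb has variables $r_1,\dots,r_k$ and is given by

$$\sigma_1=\mu-c,\qquad\sigma_{j+1}=r_j-2^{k-j-1}h,\qquad r_j\ge\pm\sigma_j,\qquad C=\sum_{j=1}^k2^{k-j}r_j .$$

Here the $\sigma_j$ are abbreviations and $C$ is the cost. Bars denote the values obtained when $r_j=|\sigma_j|$ for all $j$. Let $s_j\in\{\pm1\}$ be the sign of $\bar\sigma_j$, chosen arbitrarily at zero.

**Lemma 7.**

(i) Up to a constant, $\bar C$ is the sum of $|\mu-b|$ over the points $b$ of the comb.

(ii) The distance from $\mu$ to the comb is $\min_j\bar r_j$. Its distance to the set of the first, third, fifth, … points of the comb is $\bar r_k$. Inside a cell, the $j$-th most significant digit of the cell number is $1$ exactly when $s_1\cdots s_j=1$.

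(iii) Every feasible $r$ satisfies $C-\bar C\ge\max_j|r_j-\bar r_j|$.

**Proof.** Both (i) and (ii) are clear for $k=1$. A comb of higher order consists of $c$ and two combs of order $k-1$ that are mirror images. The values $\bar r_2,\dots,\bar r_k$ are those of the folding of $c+\bar r_1$ along the right comb. The distances from $c+\bar r_1$ to $c$ and to the points of the left comb add up to $2^{k-1}\bar r_1$ plus a constant. Reflection in $c$ complements the digits of the cell number. Thus (i) and (ii) follow by induction.

For (iii), put $d_j=r_j-|\sigma_j|\ge0$. By induction, $|r_j-\bar r_j|\le d_1+\dots+d_j$ and $r_j-\bar r_j\ge d_j-(d_1+\dots+d_{j-1})$. Each weight $2^{k-j}$ exceeds the sum of all later weights by one. Hence $C-\bar C\ge\sum_jd_j$. □

By (ii), a cell number determines a *sign vector* $(s_1,\dots,s_k)$, and each of its digits is a parity of these signs.

Our circuits work with the truth values $\pm1$. A gate takes the maximum of two possibly negated wires, and the output is a possibly negated wire. Let $w_\nu$ be the number of paths from wire $\nu$ to the output. The *weight* $W$ of the circuit is the sum of $w_\nu$ over the inputs. For a formula, $W$ is the number of leaves.

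Evaluating a circuit inside a program creates unwanted breakpoints whose size is proportional to $W$. We make them small by letting one copy of the circuit serve only every $B$-th integer. That copy can then read its input from a folding of $4(\lambda-1)/B$, which varies slowly.

**Lemma 8.** Let $B$ be a positive multiple of $8$, let $k\ge1$, and let $A_0\subseteq A=\{a_0+Bi\mid0\le i<2^k\}$. Suppose that a circuit with $s$ gates and weight $W$ outputs $+1$ on the sign vector of $i$ exactly when $a_0+Bi\in A_0$. Then a program with $O(s+k)$ terms has the value

$$\sum_{a\in A\setminus A_0}|\lambda-a|+\sum_{a\in A_0}\max\{|\lambda-a|,1\}+J(\lambda),$$

where

$$J(\lambda)=\frac4B\sum_b\Big[(4kW-1)|\lambda-b|+\tfrac12\big|\lambda-b-\tfrac B4\big|+\tfrac12\big|\lambda-b+\tfrac B4\big|\Big] \tag{8}$$

and $b$ ranges over the numbers $a+B/2+1$ with $a\in A\setminus\{\max A\}$.

**Proof.** The midpoints of consecutive points of $A$ form a comb $H$ of order $k$. Let $r',C'$ be the folding of $\lambda$ along $H$. Let $r,\sigma,C$ be the folding of $\mu=4(\lambda-1)/B$ along $(4/B)H$. The signs $s_j$ refer to this second folding.

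Introduce variables $u$ and $z$, and a variable $y_\nu$ for each wire, with $y_1,\dots,y_k$ for the inputs. For a gate $\nu$, let $x_\nu,x'_\nu$ be the signed variables of its two arguments. Let $y_{\rm out}$ be the signed output variable. Impose

$$|y_j|\le u\le1,\qquad y_\nu\ge x_\nu,\quad y_\nu\ge x'_\nu,\qquad z\ge|r'_k-B/2|,\quad z\ge y_{\rm out},$$

and minimize

$$\Phi=C'+z+4kW\,C+2W\,I+\sum_{\text{gates }\nu}w_\nu Q_\nu,$$

where

$$I=\sum_{j=1}^k\big(|y_j-\sigma_j|-r_j\big)+\big(k-\tfrac12\big)u,\qquad Q_\nu=y_\nu+(-x_\nu-x'_\nu)_+ .$$

This is a program with $O(s+k)$ terms.

Fix $\lambda$ and put $t=\min\{1,\bar r_1,\dots,\bar r_k\}$. Let $\bar y_\nu$ be $t$ times the truth value of wire $\nu$ on the input $(s_1,\dots,s_k)$. For a feasible point, write $E_\nu=|y_\nu-\bar y_\nu|$, and let $E$ be the largest of these errors over the inputs. We bound the parts of $\Phi$ in turn.

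*The inputs.* Let $I_0$ be obtained from $I$ by substituting $\bar r,\bar\sigma$ for $r,\sigma$. Lemma 7(iii) gives

$$I\ge I_0-2k(C-\bar C). \tag{9}$$

Put $e_j=u-s_jy_j\ge0$. Then $E_j\le e_j+|u-t|$, and the $j$-th summand of $I_0$ is at least $e_j-u$.

Case 1. $u\le t$. Summing gives $I_0+t/2\ge\sum_je_j+(t-u)/2$.

Case 2. $u>t$. Then $t<1$, so $t=\bar r_i$ for some $i$, and the $i$-th summand equals $E_i-t$. Hence $I_0+t/2\ge E_i+\sum_{j\ne i}e_j+(u-t)/2$.

In both cases,

$$2I_0\ge E-t. \tag{10}$$

*The gates.* We have the identity

$$Q_\nu=\big(y_\nu-\max\{x_\nu,x'_\nu\}\big)+\max\{|x_\nu|,|x'_\nu|\}.$$

Let $E',E''$ be the errors of the two arguments. The first summand is nonnegative, so it is at least $E_\nu-\max\{E',E''\}$ by the triangle inequality. The second is at least $t-\min\{E',E''\}$. Thus $Q_\nu\ge t+E_\nu-E'-E''$. With the weights $w_\nu$ these inequalities telescope, and the weights of the gates sum to $W-1$. We obtain

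$$\sum_\nu w_\nu Q_\nu\ge(W-1)t+E_{\rm out}-WE. \tag{11}$$

*The output.* Let $d$ be the distance from $\lambda$ to $A$. By Lemma 7(ii), $d=|\bar r'_k-B/2|$. Lemma 7(iii) then gives

$$C'+z\ge\bar C'+\max\{d,\bar y_{\rm out}\}-E_{\rm out}. \tag{12}$$

Combining (9)–(12), we find

$$\Phi\ge\bar C'+\max\{d,\bar y_{\rm out}\}+4kW\bar C-t. \tag{13}$$

Equality holds at the barred values with $u=t$ and $z=\max\{d,\bar y_{\rm out}\}$. So (13) is the value of the program, and it remains to identify it.

The functions $\bar C'+d$ and $\sum_{a\in A}|\lambda-a|$ have the same changes of slope and the same final slope. They therefore differ by a constant.

If $d\ge1$, the maximum in (13) is $d$. Suppose instead that $|\lambda-a|<1$ for $a=a_0+Bi$. Then $\lambda-1$ lies in cell $i$ of $H$, at distance at least $B/2-2\ge B/4$ from $H$. Hence $t=1$, and the maximum is $1$ if $a\in A_0$ and $d$ otherwise.

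Finally, $1-t$ is the sum of $(1-|\mu-b|)_+$ over $b\in(4/B)H$, and $(1-|z|)_+=\frac12|z-1|+\frac12|z+1|-|z|$. By Lemma 7(i), $4kW\bar C-t$ equals $J$ up to a constant. One more term removes the constants. □

We now assemble (7). Let $B$ be a power of two with $8\le B\le2^\ell$. Split the even integers in (7) into $B/2$ residue classes modulo $B$. Within one class the low digits of $i$ are fixed, and the high digits are parities of the sign vector. Suppose that the complement of $S_g$ in each class is recognized by a circuit with at most $s$ gates and weight at most $W$. Add up the programs of Lemma 8 for all classes.

This gives the last two sums in (7), together with the functions (8). All breakpoints of the latter are odd integers in the range of (7). A given odd integer occurs at most once in each of the three positions in (8), so its total coefficient is at most $16\ell W/B$.

If $\omega\ge16\ell W/B$, the coefficients still missing at the odd integers are therefore nonnegative. Each odd residue class splits into $O(1)$ arithmetic progressions on which they are constant. A progression is a disjoint union of $O(\ell)$ combs, and by Lemma 7 each comb is supplied by a folding with $O(\ell)$ terms. Lemma 6 now shows that

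$$-F_{g,\omega}\text{ is the value function of an instance with }O(B(s+\ell^2))\text{ edges if }\omega\ge16\ell W/B. \tag{14}$$

**Theorem 2.** Let $g$ be a Boolean function of $\ell\ge3$ variables.

(i) If $g$ has a formula over $\wedge,\vee,\neg$ with $L\ge1$ leaves, then $m(\Gamma_g)=O(\ell^5L^2)$.

(ii) The function $g$ has a circuit of size $(m(\Gamma_g)+\ell)^{O(1)}$.

(iii) From a circuit for $g$ with $s$ gates, one can construct in polynomial time an instance with integer data and $O(s+\ell^2)$ edges whose set of joint points is exactly $S_g$.

**Proof.** (i) A parity of at most $\ell$ signs has a formula with $O(\ell^2)$ leaves. We may thus take $s=W=\Theta(\ell^2L)$ in (14). Let $\omega=1$, and let $B$ be the least power of two with $B\ge16\ell W$. If $B\le2^\ell$, then (14) gives the bound. Otherwise $O(2^\ell)=O(B)$ loops suffice.

(ii) For $a=2i+2$ we have $2v(a)-v(a-1)-v(a+1)=2g(i)$. Apply Lemma 2 on $[1,2^{\ell+1}+1]$ with a sufficiently large $U=2^{O(\ell)}$. Three values of the rounded program determine $g(i)$. Linear programming is solvable in polynomial time [12], so building this program into a circuit proves the claim.

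(iii) The parities take $O(\ell)$ additional gates, and the weight is at most $W=2^{O(s+\ell)}$. Use (14) with $B=8$ and $\omega=2\ell W$. All finite data are dyadic rationals with $O(s+\ell)$ bits. Multiply the bounds by one power of two and both costs by another. This makes the data integer and preserves the joint points. □

The polygon $\operatorname{conv}\Gamma_g$ is the intersection of $Y^\uparrow$ with a half-plane, so its extension complexity is at most $2m(\Gamma_g)+3$. By (i), a lower bound superpolynomial in $\ell$ for one of these polygons, whether for networks or for general linear programs, implies a superpolynomial formula lower bound for $g$. No such formula bound is known for any function in NP.

## 6. Extensions

We first drop integrality. A *trade-off curve* is a convex decreasing arc $\Gamma$ in the unit square. An instance *$\varepsilon$-represents* $\Gamma$ if $Y^\uparrow$ and $\Gamma^\uparrow$ have Hausdorff distance at most $\varepsilon$ in the maximum norm. For $\alpha_1=\alpha_2=1$, the optimal value of (1) is then correct within $\varepsilon$ for every $\beta$.

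**Theorem 3.** For all sufficiently small $\varepsilon$, every trade-off curve is $\varepsilon$-represented by an instance with $O(\varepsilon^{-1/2}/\log(1/\varepsilon))$ edges. For each such $\varepsilon$, some trade-off curve requires $\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))$ edges.

**Proof.** Split $\Gamma$ at a point that minimizes $y_1+y_2$. Up to translation, $\Gamma^\uparrow$ is the Minkowski sum of the regions of the two parts. By symmetry, it suffices to treat $y_1=\varphi(y_2)$, where $\varphi$ is convex, nonincreasing and $1$-Lipschitz on $[0,1]$.

Let $n=\lceil2\varepsilon^{-1/2}\rceil$, and call the multiples of $1/n$ nodes of level $0$. Bisect an interval between consecutive nodes whenever its length times the increase of $\varphi'$ inside it exceeds $1/n^2$. The midpoint of an interval of length $2^{-j}/n$ has level $j+1$. At most $n/2^j$ intervals of this length are bisected, so the process ends.

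Round the values of $\varphi$ at the nodes up to multiples of $1/n^2$, and take the efficient set of the convex hull of the resulting points. Its region is within $2/n^2\le\varepsilon/2$ of the region of $\varphi$.

Assign each segment to the larger level of its two ends. Level $j$ receives at most $4n/2^j$ segments. After scaling the axes, they form an integer chain in a $2n^2\times2^jn$ box. For $2^j\le\log n$, Lemma 5 represents this chain with $O(n2^{-j}(j+1)/\log n)$ edges. The higher levels have $O(n/\log n)$ segments altogether, and we use loops for them. The total is $O(n/\log n)$.

For the lower bound, let $n$ be the largest even integer not exceeding $\varepsilon^{-1/2}/6$. Consider the points $((2-\theta)^2/4,\theta)$ with $\theta=i/n$ and $0\le i\le n$. Keeping all even $i$ and any subset of the odd $i$ gives $2^{n/2}$ chains. Omitting the point with parameter $\theta$ raises the value at $\lambda=1-\theta/2$ by $1/(4n^2)\ge9\varepsilon$.

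On $[1/2,1]$, an $\varepsilon$-representation changes the value function by at most $2\varepsilon$. Its optimal solutions there have $|f_1|,|f_2|=O(1)$, because $f_1,f_2\ge-\varepsilon$. Lemma 2 with $U=1/\varepsilon$ therefore assigns different descriptions to different chains. Hence $m\log(m/\varepsilon)=\Omega(n)$ for one of them. □

Finally we return to the interactive process. Disser and Skutella [3] proved that counting the basic solutions of a parametric minimum-cost flow problem is NP-hard. Theorem 2 gives the exact complexity of counting joint points. It also limits what can be gained by preprocessing a network before the dialogue begins.

**Theorem 4.** Consider instances with integer data for which both single-criterion problems have optimal solutions.

(i) Counting the joint points is #P-complete.

(ii) Suppose that for every instance and every bit length there exists a Boolean circuit that decides whether an integer reference point of that length lies in $Y^\uparrow$. Suppose that its size is polynomial, and its depth polylogarithmic, in the combined length of the instance and the point. Then every problem in P has circuits of polynomial size and polylogarithmic depth.

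**Proof.** (i) The instance of Theorem 2(iii) has $2^\ell+1+|g^{-1}(1)|$ joint points, which proves hardness. Every joint point is, up to sign, the ratio of the two costs of a cycle, so it has polynomial length. Linear programming tests whether a given rational number is a joint point. Hence the problem is in #P.

(ii) Let $g$ be the restriction of a problem in P to inputs of length $\ell$, and take the instance of Theorem 2(iii) with its bounds doubled. At the odd integers in (7), $v$ agrees with a quadratic polynomial whose coefficients can be built into a circuit. For $a=2i+2$, let $y$ be the integer point that solves

$$y_1+(a-1)y_2=v(a-1),\qquad y_1+(a+1)y_2=v(a+1).$$

This point is computed from $i$ in polynomial size and polylogarithmic depth.

If $g(i)=0$, then $v$ is linear on $[a-1,a+1]$, and $y$ is an efficient vertex. If $g(i)=1$, then $y_1+ay_2<v(a)$, so $y\notin Y^\uparrow$. The assumed circuit therefore computes $g$ up to negation. □
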